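\documentclass{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\dd{\mathop{}\!d}
\def\half{\tfrac12}
\def\norm#1{\lVert#1\rVert}
\def\abs#1{\lvert#1\rvert}
\def\Hs{\mathcal{H}_s}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\begin{document}

\title[Least-time gradient flow of fractional order]{Least-time gradient flow
with an amplitude term and a penalty of fractional order}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  The dynamics $\dot w=-u(E(w))\nabla E(w)/\abs{\nabla E(w)}^{2}$ takes the
  risk from $e_0$ to zero in the time $\int_0^{e_0}\dd e/u$. Betti, Gori,
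  Melacci and Zhao proved that this time plus $\frac\lambda2\int\abs{u'}^2$
  is minimized by a cycloid with a cusp of exponent $2/3$, and left open the
  effect of an amplitude term $\mu\int u^p/p$ on the cusp. We answer this
  question, and we do so for a penalty $\frac\lambda2\int\abs{D^su}^2$ of any
  order in the maximal range $\frac12<s<\frac32$. For a general, possibly
  nonconvex, amplitude cost $G$, every minimizer satisfies
  $u^*=\bar v-\kappa_s(1/A+G(A))\,\bar v^2+o(\bar v^2)$ near zero risk, where
  $\bar v=c_se^{2s/3}$, $A=u^*(e_0)$, and the constants $c_s$, $\kappa_s$ are
  explicit and independent of $G$. For $s=1$ and every $p>0$ the minimizer is
  unique and is an explicit deformation of the cycloid. Orders $s>1$ give
  optimal schedules that land softly at degenerate minima, where the cycloid
  can arrive with infinite speed. For these orders truncation arguments are
  not available, and the proof rests on a weighted positivity property of the
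  Green operator.
\end{abstract}

\maketitle

\section{Introduction}

On the quartic risk $E(w)=\abs w^4$ one has $\abs{\nabla E}=4E^{3/4}$. Let the
weights descend along the gradient at such a pace that $e(t):=E(w(t))$ obeys
$\dot e=-e^{2/3}$. The risk then vanishes in finite time, but
\[
  \abs{\dot w}=\frac{\abs{\dot e}}{\abs{\nabla E}}=\frac14\,e^{-1/12}
  \longrightarrow+\infty\qquad\hbox{as }e\to0\,.
\]
With $\dot e=-e^{5/6}$ the time is still finite, and the speed
$\frac14e^{1/12}$ tends to zero: the landing is \emph{soft}. These are two
instances of
\begin{equation}\label{eq:dynamics}
  \dot w=-\,\frac{u(E(w))}{\abs{\nabla E(w)}^{2}}\,\nabla E(w)\,,
\end{equation}
where $u\ge0$ is called the \emph{dissipation schedule}; see \cite{bgmz} for
the origin of this family, and \cite{zak1988,bhat2000} for terminal attractors
and finite-time stability. Every solution of \eqref{eq:dynamics} satisfies
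$\dot e=-u(e)$, so the trip from the risk $e_0$ to zero lasts
\[
  T(u)=\int_0^{e_0}\frac{\dd e}{u(e)}\,.
\]

Betti, Gori, Melacci and Zhao \cite[Theorem~1.1]{bgmz} minimize
$T(u)+\frac\lambda2\int\abs{u'}^2$ over the nonnegative $u\in H^1((0,e_0))$
with $u(0)=0$. They prove that the only minimizer is a scaled cycloid,
asymptotic to $(9/(2\lambda))^{1/3}e^{2/3}$ at the origin. Two questions
remain. The original model also contains an amplitude term $\mu\int u^p/p$,
whose effect on the cusp exponent is left open in \cite[Remark~4.3]{bgmz}.
Moreover, by the example above, $2/3$ is too small an exponent when the minimum
of $E$ is flat enough, and one would like a variational principle that selects
larger ones. We treat the two questions together, by letting the order of the
penalty vary.

For $s>0$ let
\[
  I^sf(x)=\frac1{\Gamma(s)}\int_0^x(x-t)^{s-1}f(t)\,\dd t
\]
be the Riemann--Liouville integral. These operators are injective and satisfy
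$I^sI^{s'}=I^{s+s'}$ \cite[\S2]{samko1993}. For $s>\half$ put
$\Hs=I^s(L^2((0,e_0)))$, write $D^su=f$ when $u=I^sf$, and give $\Hs$ the
Hilbert norm $\norm u=\norm{D^su}_{L^2}$, with scalar product
$\langle\cdot,\cdot\rangle$. The kernel of $I^s$ is square integrable, so the
elements of $\Hs$ are continuous and
\begin{equation}\label{eq:point}
  \abs{u(x)}\le Cx^{s-1/2}\norm u\,;
\end{equation}
in particular $u(0)=0$. We minimize
\begin{equation}\label{eq:F}
  F(u)=\int_0^{e_0}\Bigl(\frac\lambda2\,\abs{D^su}^2+\frac1u+G(u)\Bigr)\dd e
  \quad\hbox{over}\quad X_s=\{u\in\Hs:\ u\ge0\}\,,
\end{equation}
with $1/0=+\infty$. The \emph{amplitude cost}
$G\in C([0,\infty))\cap C^1((0,\infty))$ is only required to satisfy, for some
$p>0$,
\begin{equation}\label{eq:G}
  G\ge0\,,\qquad G(0)=0\,,\qquad G'(r)=O(r^{p-1})\quad\hbox{as }r\to0\,.
\end{equation}
The problem of \cite{bgmz} is the case $s=1$, $G=0$. To state the result, let
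$\psi=\Gamma'/\Gamma$ and
\begin{equation}\label{eq:constants}
\begin{gathered}
  \alpha=\frac{2s}3\,,\qquad \bar v(e)=c_s\,e^{\alpha}\,,\qquad
  c_s=\Bigl(\frac{\pi}{\lambda\,\Gamma(1+\alpha)\Gamma(2\alpha)
  \sin(\pi\alpha/2)}\Bigr)^{1/3},\\
  \frac1{\kappa_s}=2\alpha\Bigl(\psi(1+2\alpha)-\psi(\alpha)
  +\pi\cot\frac{\pi\alpha}2\Bigr)>0\,.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
  Let $e_0>0$, $\lambda>0$, $\half<s<\frac32$, and let $G$ satisfy
  \eqref{eq:G}.
  \begin{itemize}
  \item[\textup{(a)}] $F$ has a minimizer on $X_s$. It is unique if $G$ is
    convex, and also if $s\le1$ and $G(r)=\mu r^p/p$ with $\mu\ge0$, $p>0$.
  \item[\textup{(b)}] Every minimizer $u^*$ is positive and $C^1$ on
    $(0,e_0]$, and it is $C^\infty$ on $(0,e_0)$ if
    $G\in C^\infty((0,\infty))$. There is $\eps=\eps(s,p)>0$ such that, with
    $A=u^*(e_0)$,
    \begin{equation}\label{eq:expansion}
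      u^*(e)=\bar v(e)-\kappa_s\Bigl(\frac1A+G(A)\Bigr)\bar v(e)^2
      +O\bigl(e^{4s/3+\eps}\bigr)\qquad\hbox{as }e\to0\,.
    \end{equation}
  \item[\textup{(c)}] If $s=1$ and $G(r)=\mu r^p/p$ with $\mu\ge0$, $p>0$, the
    minimizer is strictly increasing, strictly concave and $C^\infty$ on
    $(0,e_0]$. It is given, for $0\le\theta\le\pi/2$, by
    \begin{equation}\label{eq:curve}
      e(\theta)=\sqrt{2\lambda}\,A^{3/2}\int_0^\theta
      \frac{\sin^2\sigma\,\dd\sigma}{\sqrt{1-\mu A^{p+1}\omega(\sigma)}}\,,
      \qquad u^*=A\sin^2\theta\,,
    \end{equation}
    where $\omega(\sigma)=\frac1p(1-\sin^{2p}\sigma)\tan^2\sigma$ and $A$ is
    the only positive number with $\mu A^{p+1}<1$ and $e(\pi/2)=e_0$.
  \end{itemize}
\end{theorem}

For $\mu=0$ the curve \eqref{eq:curve} is the cycloid of \cite{bgmz}.

\begin{remark}[on the range of $s$]
  The interval $(\half,\frac32)$ cannot be enlarged. If $s\ge\frac32$, then
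  \eqref{eq:point} gives $u(e)\le Ce$, so $T\equiv+\infty$ on $X_s$. If
  $s\le\half$, then $I^s(L^2)$ contains functions that are unbounded near the
  origin, and the landing condition $u(0)=0$ is lost.
\end{remark}

The first corollary answers the question of \cite{bgmz}: the amplitude term
changes neither the exponent nor the constant of the cusp.

\begin{corollary}[the cusp]\label{cor:cusp}
  For $s=1$ and every $G$ as in \eqref{eq:G},
  \[
    u^*(e)=\Bigl(\frac9{2\lambda}\Bigr)^{1/3}e^{2/3}
    -\frac15\Bigl(\frac1A+G(A)\Bigr)\Bigl(\frac9{2\lambda}\Bigr)^{2/3}e^{4/3}
    +O\bigl(e^{4/3+\eps}\bigr)\,.
  \]
\end{corollary}

\begin{corollary}[minimum value and arrival time]\label{cor:values}
  Let $G(r)=\mu r^p/p$, and let $P=\frac\lambda2\norm{u^*}^2$, $T=T(u^*)$ and
  $Q=\int G(u^*)$ be the three terms of $F(u^*)$. Then
  \[
    2P=T-pQ\,,\qquad (2s-1)P=T+Q-e_0\Bigl(\frac1A+G(A)\Bigr)\,.
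  \]
  In particular, for $\mu=0$, $T=\frac2{3-2s}\,\frac{e_0}A$ and
  $F(u^*)=\frac32T$.
\end{corollary}

\begin{corollary}[soft landing]\label{cor:landing}
  Let $w$ solve \eqref{eq:dynamics} on $[0,T)$ with $u=u^*$, $E(w(0))=e_0$ and
  $T=T(u^*)$. Assume that $\abs{\nabla E}\ge C^{-1}E^\beta$ along $w$, for some
  $\beta<1$. If $s>3\beta/2$, then
  \[
    \abs{\dot w(t)}=O\bigl((T-t)^{(2s-3\beta)/(3-2s)}\bigr)\longrightarrow0
    \qquad\hbox{as }t\to T\,.
  \]
  If $\abs{\nabla E}\asymp E^\beta$ along $w$, the condition $s>3\beta/2$ is
  also necessary for $\dot w\to0$.
\end{corollary}

The Euler--Lagrange equation of $F$ is a one-dimensional singular
Lane--Emden--Fowler equation, formally $\lambda(-\Delta)^su=u^{-2}-G'(u)$. For
$s=1$ the boundary behaviour of the Dirichlet problem for such equations has
been studied since \cite{crt1977}; see \cite{berhanu1999}, and
\cite{anedda2005} for lower-order perturbations. The leading term in
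Corollary~\ref{cor:cusp} is the one these works lead one to expect, and part~(c)
follows the quadrature of \cite{bgmz}. For $s<1$, Adimurthi, Giacomoni and
Santra \cite{ags2018} prove two-sided power bounds at the boundary, and Guo and
Zhang \cite{guo2026} classify the solutions in a half-space. We know of no
earlier version of the two-term expansion \eqref{eq:expansion} for $s\ne1$, nor
of its leading term for $s>1$. The latter case is the one needed in
Corollary~\ref{cor:landing} when $\beta\ge\frac23$. It is also the delicate
one: the equation is nonlocal, and truncations can increase the energy
\cite{musina2019}, so the usual comparison arguments do not apply. We use
instead the positivity of the Green operator with respect to a power weight.
Weighted positivity as a substitute for the maximum principle is an idea of
Maz'ya, carried over to fractional Laplacians by Eilertsen
\cite{eilertsen2000}. Reading asymptotics from the poles of a Mellin symbol is
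Kondrat'ev's method \cite{kondratiev1967}, and the identity that fixes the
second coefficient is of Pohozaev type (compare \cite{rosoton2014}).

Section~\ref{sec:extremal} finds the power law $\bar v$ and studies the
linearized equation around it. Section~\ref{sec:proof} proves the theorem and
the corollaries. Section~\ref{sec:holder} discusses what the order of the
penalty and the amplitude term do to the landing.

\section{The extremal: a power law}\label{sec:extremal}

From now on $x$ and $y$ also denote values of the risk, $C$ is a positive
constant that may change from line to line, and
\[
  W(r)=\frac1r+G(r)\,,\qquad N(r)=-W'(r)=\frac1{r^2}-G'(r)\,.
\]
We shall use repeatedly that $2s=3\alpha$ and that, for $\half<s<\frac32$,
\[
  s-\half<\alpha<s<2\alpha<s+\half<2s\,,\qquad \alpha<1\,.
\]

A formal variation of $F$ with respect to $D^su$ gives
$\lambda D^su=(I^s)^*N(u)$, that is,
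$\lambda u(x)=\int_0^{e_0}K(x,y)N(u(y))\dd y$ with
\[
  K(x,y)=\frac1{\Gamma(s)^2}\int_0^{\min(x,y)}(x-t)^{s-1}(y-t)^{s-1}\,\dd t\,.
\]
This kernel is symmetric, homogeneous of degree $2s-1$, and independent of
$e_0$. We write $Kn(x)=\int_0^\infty K(x,y)n(y)\dd y$. Near the origin $G'$ is
negligible and the endpoint $e_0$ is far away, which suggests the model equation
$\lambda u=K(u^{-2})$ on $(0,\infty)$.

By homogeneity, $K$ acts as a multiplicative convolution. Put
\[
  (f*g)(x)=\int_0^\infty f\Bigl(\frac xy\Bigr)g(y)\,\frac{\dd y}y\,,\qquad
  \hat f(\gamma)=\int_0^\infty f(x)\,x^{-\gamma}\,\frac{\dd x}x\,,\qquad
  k(r)=K(r,1)\,,
\]
so that $Kn=k*(x^{2s}n)$. For real $\gamma$ and $j\in\{1,2,\infty\}$, let
$L^j_\gamma$ be the space of those $f$ for which
$x^{-\gamma}f\in L^j((0,\infty),\dd x/x)$. In the variable $\log x$ these are
the ordinary convolution and Fourier transform. Thus
$L^1_\gamma*L^j_\gamma\subset L^j_\gamma$,
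$L^2_\gamma*L^2_\gamma\subset L^\infty_\gamma$, and Plancherel's theorem holds
for $L^2_\gamma$ on the line $\gamma+i\R$.

\begin{lemma}\label{lem:kernel}
  The kernel has the following properties.
  \begin{itemize}
  \item[\textup{(a)}] $K(x,y)=x^sy^{s-1}a(x/y)$ for $0<x\le y$, where $a$ is
    positive and continuous on $[0,1]$.
  \item[\textup{(b)}] Let $s-1<\gamma<s$. Then $k\in L^1_\gamma\cap L^2_\gamma$.
    If $\abs n\le Cx^{\gamma-2s}$, then $Kn\in C^1((0,\infty))$,
    $(Kn)'(x)=\int_0^\infty\partial_xK(x,y)n(y)\dd y$, and
    \[
      \abs{Kn(x)}+x\int_0^\infty\abs{\partial_xK(x,y)\,n(y)}\dd y\le Cx^\gamma\,.
    \]
    If moreover $n$ is $C^j$ on an open interval, $Kn$ is $C^{j+1}$ there.
  \item[\textup{(c)}] For $s-1<\Re\gamma<s$ we have
    $\hat k(\gamma)=1/m(\gamma)$, where
    \[
      m(\gamma)=\frac{\Gamma(\gamma+1)\Gamma(2s-\gamma)}
      {\Gamma(\gamma+1-s)\Gamma(s-\gamma)}
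      =\frac1\pi\,\Gamma(\gamma+1)\Gamma(2s-\gamma)\sin\pi(s-\gamma)\,.
    \]
  \item[\textup{(d)}] $(\partial_x+\partial_y)K(x,y)=(xy)^{s-1}/\Gamma(s)^2$
    for $x\ne y$.
  \end{itemize}
\end{lemma}

\begin{proof}
  A change of variable gives (a) with
  \[
    a(r)=\frac1{\Gamma(s)^2}\int_0^1(1-t)^{s-1}(1-rt)^{s-1}\dd t\,,
  \]
  which is continuous up to $r=1$ because $2s-2>-1$.

  (b) The function $a$ is also monotone and smooth on $[0,1)$, hence absolutely
  continuous on $[0,1]$. We have $k(r)=r^sa(r)$ for $r\le1$ and
  $k(r)=r^{s-1}a(1/r)$ for $r\ge1$. So $k$ is locally absolutely continuous
  and, with $\Theta=r\,\dd/\dd r$, every $\Theta^jk$ is $O(\min(r^s,r^{s-1}))$
  away from $r=1$. It follows that $k\in L^1_\gamma\cap L^2_\gamma$ and
  $\Theta k\in L^1_\gamma$. For $g=x^{2s}n\in L^\infty_\gamma$ the function
  $(\Theta k)*g$ is continuous, and it equals $\Theta(k*g)$ by Fubini's
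  theorem. This gives the formula for the derivative and the bounds. For the
  last claim, split $g=g_0+(g-g_0)$, where $g_0\in C^j_c$ coincides with $g$
  near a given point. Then $\Theta^{j+1}(k*g_0)=(\Theta k)*\Theta^jg_0$ is
  continuous, and $k*(g-g_0)$ is smooth near that point.

  (c) For real $\gamma$, Tonelli's theorem and two Beta integrals give
  \[
    \hat k(\gamma)\,x^\gamma=K(y^{\gamma-2s})(x)
    =\frac{\Gamma(s-\gamma)}{\Gamma(2s-\gamma)}\,I^s(t^{\gamma-s})(x)
    =\frac{x^\gamma}{m(\gamma)}\,.
  \]
  Analytic continuation extends the identity to the strip.

  (d) Differentiate at $\tau=0$ the identity
  \[
    \Gamma(s)^2K(x+\tau,y+\tau)
    =\int_{-\tau}^{\min(x,y)}(x-t)^{s-1}(y-t)^{s-1}\dd t\,.\qedhere
  \]
\end{proof}

The definition \eqref{eq:constants} of $c_s$ reads $\lambda c_s^3m(\alpha)=1$.
Since $-2\alpha=\alpha-2s$, part~(c) shows that $\bar v$ solves the model
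equation:
\begin{equation}\label{eq:vbar}
  \lambda\bar v=K(\bar v^{-2})\quad\hbox{on }(0,\infty)\,,\qquad
  \frac{2x^{2s}}{\lambda\bar v^3}=2m(\alpha)=:M>0\,.
\end{equation}
The linearization at $\bar v$ is therefore $z\mapsto z+Mk*z$, whose symbol is
$(m+M)/m$. The next lemma is the key to the proof.

\begin{lemma}\label{lem:symbol}
  The function $m$ is holomorphic for $-1<\Re\gamma<2s$, and:
  \begin{itemize}
  \item[\textup{(a)}] there are $\gamma_\pm$ with
    $s-\half<\gamma_-<\alpha<\gamma_+<s$ such that $\Re m>0$ on the lines
    $\gamma_\pm+i\R$;
  \item[\textup{(b)}] the only zero of $m+M$ in the strip
    $s-\half<\Re\gamma\le s+\half$ is $2\alpha$, and
    $m'(2\alpha)=-m(\alpha)/(\alpha\kappa_s)\ne0$.
  \end{itemize}
\end{lemma}

\begin{proof}
  Holomorphy is clear from the formula. Write $\gamma=s-\half+\zeta$ and
  $\zeta=\xi+i\tau$, with $0<\xi\le1$. The classical product
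  $\Gamma(b)^2/(\Gamma(b+\zeta)\Gamma(b-\zeta))
  =\prod_{j\ge0}(1-\zeta^2/(j+b)^2)$ gives
  \[
    m(\gamma)=\frac{\Gamma(s+\half)^2}{\pi}\prod_{j\ge0}
    \frac{1-\zeta^2/(j+\half)^2}{1-\zeta^2/(j+s+\half)^2}\,.
  \]
  Let $\tau>0$; the case $\tau<0$ follows by conjugation. For $b>0$ the number
  $b^2-\zeta^2$ has argument $-\phi(b)$, where
  \[
    \phi(b)\in(0,\pi)\,,\qquad \cot\phi(b)=\frac{b^2-\xi^2+\tau^2}{2\xi\tau}\,.
  \]
  The function $\phi$ is strictly decreasing and $O(b^{-2})$ at infinity. Hence
  $m(\gamma)\ne0$ has argument $-\Sigma$, where
  $\Sigma=\sum_{j\ge0}\bigl(\phi(j+\half)-\phi(j+s+\half)\bigr)>0$. Replacing
  $s$ by $2$, or by $1$, and telescoping, we obtain
  \begin{equation}\label{eq:Sigma}
    \Sigma\le\phi(\tfrac12)+\phi(\tfrac32)\,,\qquad\hbox{and}\qquad
    \Sigma\le\phi(\tfrac12)\quad\hbox{if }s\le1\,.
  \end{equation}

  (a) If $\xi<b$, then $\cot\phi(b)\ge\sqrt{b^2-\xi^2}/\xi$, that is,
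  $\phi(b)\le\arcsin(\xi/b)$. By \eqref{eq:Sigma}, $\Sigma<\pi/2$ when $s\le1$
  and $\xi<\half$, and also when $s>1$ and $\xi<\frac14$. For these $\xi$ we
  also have $m>0$ at $\tau=0$. The line $\Re\gamma=\alpha$ corresponds to
  $\xi=\half-\frac s3$, which in both cases lies in the stated open range. So
  any $\gamma_\pm$ close enough to $\alpha$ will do.

  (b) For $\tau>0$,
  \[
    \cot\phi(\tfrac12)+\cot\phi(\tfrac32)
    =\frac{\frac52-2\xi^2+2\tau^2}{2\xi\tau}>0\,,
  \]
  so that $\phi(\half)+\phi(\frac32)<\pi$. Thus $0<\Sigma<\pi$ and $m(\gamma)$
  is not real. It remains to consider real $\gamma$. On $(s-\half,s]$ we have
  $m\ge0$. On $(s,s+\half]$ we have $m<0$ and
  \[
    \frac{m'(\gamma)}{m(\gamma)}
    =\psi(\gamma+1)-\psi(2s-\gamma)+\pi\cot\pi(\gamma-s)>0\,,
  \]
  because $\psi$ is increasing; so $m$ is strictly decreasing there. Finally
  \[
    m(2\alpha)=-\frac1\pi\,\Gamma(2\alpha+1)\Gamma(\alpha)\sin\frac{\pi\alpha}2
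    =-2m(\alpha)\,,
  \]
  and $m'(2\alpha)/m(2\alpha)=1/(2\alpha\kappa_s)$ by \eqref{eq:constants}.
\end{proof}

\begin{proposition}\label{prop:resolvent}
  There is a function $R$, belonging to $L^1_\gamma$ for all
  $\gamma\in(s-\half,2\alpha)$, such that $R+M\,R*k=k$ and
  \[
    R(r)-\frac{\alpha\kappa_s}{m(\alpha)}\,r^{2\alpha}\in L^\infty_\gamma
    \qquad\hbox{for all }\gamma\in(2\alpha,s+\half]\,.
  \]
\end{proposition}

\begin{proof}
  By Stirling's formula, $\abs{m(\gamma)}\sim\abs{\Im\gamma}^{2s}$ as
  $\abs{\Im\gamma}\to\infty$, uniformly in vertical strips. Since $2s>1$, the
  integral
  \[
    R(r)=\frac1{2\pi i}\int_{\alpha+i\R}\frac{r^\gamma}{m(\gamma)+M}\,\dd\gamma
  \]
  converges absolutely. By Lemma~\ref{lem:symbol}(b) the line can be moved to
  any abscissa $\gamma\in(s-\half,2\alpha)$. So $R\in L^\infty_\gamma$ for all
  such $\gamma$, and then $R\in L^1_\gamma$ because the interval is open.
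  Fourier inversion gives $\hat R=1/(m+M)$ on $\alpha+i\R$, whence
  $\hat R+M\hat R\hat k=\hat k$. Moving the line past the simple pole $2\alpha$
  produces the term $-r^{2\alpha}/m'(2\alpha)$, plus an integral bounded by
  $Cr^\gamma$, where $\gamma$ is the new abscissa.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

After existence and uniqueness, we show that minimizers are positive, solve the
Euler--Lagrange equation and are comparable to $\bar v$. We then identify the
two terms of \eqref{eq:expansion}, and finally integrate the equation when
$s=1$.

\subsection{Existence}

The function $D^s\bar v$ is a multiple of $x^{-s/3}$, which is square
integrable, and $\alpha<1$. So $\bar v\in X_s$ and $F(\bar v)<+\infty$. A
minimizing sequence $(u_j)$ is bounded in $\Hs$, and we may assume that it
converges weakly to some $u$. By \eqref{eq:point} it converges pointwise, so
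$u\in X_s$. The map $W\colon[0,\infty)\to(0,+\infty]$ is continuous, so Fatou's
lemma gives $\int W(u)\le\liminf\int W(u_j)$. The norm is weakly lower
semicontinuous, and therefore $u$ is a minimizer.

\subsection{Uniqueness}\label{sub:uniqueness}

If $G$ is convex, $F$ is strictly convex where it is finite, and the minimizer
is unique. For concave powers we use truncation. The following is the familiar
contraction property of fractional Dirichlet forms, adapted to $\Hs$.

\begin{lemma}\label{lem:contraction}
  Let $s\le1$, $z\in\Hs$, and let $\Phi\colon\R\to\R$ be $1$-Lipschitz with
  $\Phi(0)=0$. Then $\Phi(z)\in\Hs$ and $\norm{\Phi(z)}\le\norm z$.
\end{lemma}

\begin{proof}
  This is standard for $s=1$, so let $s<1$. For $f\in L^2((0,\infty))$ extend
  $f$ and $v=I^sf$ by zero to the negative axis. Then $v(\cdot+t)-v$ is the
  ordinary convolution of $f$ with the function
  $((x+t)_+^{s-1}-x_+^{s-1})/\Gamma(s)$, which is integrable and whose Fourier
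  transform has modulus $2\abs{\sin(t\xi/2)}\,\abs\xi^{-s}$. By Plancherel's
  theorem there is $C_s>0$ such that
  \begin{equation}\label{eq:gagliardo}
    [v]^2:=C_s\iint_{\R^2}\frac{\abs{v(x+t)-v(x)}^2}{\abs t^{1+2s}}\dd x\dd t
    =\int_0^\infty f^2\dd x\,.
  \end{equation}
  Take $f=D^sz$ on $(0,e_0)$ and $f=0$ elsewhere. Then $v$ is a continuous
  extension of $z$ that tends to zero at infinity, and $[v]=\norm z$. The
  function $\operatorname{sign}(\Phi(v))\,(\abs{\Phi(v)}-1/j)_+$ has compact
  support in $(0,\infty)$. Mollifying it, we get
  $\varphi_j\in C_c^\infty((0,\infty))$ with $\varphi_j\to\Phi(v)$ uniformly.
  Neither contractions nor mollifications increase $[\,\cdot\,]$, so
  $[\varphi_j]\le\norm z$. Now $\varphi_j=I^sf_j$, where
  $f_j=I^{1-s}\varphi_j'$ is bounded and $O(x^{-s})$ at infinity, hence in
  $L^2$. By \eqref{eq:gagliardo}, the restrictions of the $\varphi_j$ to
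  $[0,e_0]$ have norm at most $\norm z$ in $\Hs$. A subsequence converges
  weakly, and by \eqref{eq:point} its limit is $\Phi(z)$.
\end{proof}

Let $s\le1$, $G(r)=\mu r^p/p$ with $\mu>0$, and $\bar r=\mu^{-1/(p+1)}$. Then
\[
  W'(r)=r^{-2}(\mu r^{p+1}-1)\,,\qquad
  W''(r)=r^{-3}\bigl(2+(p-1)\mu r^{p+1}\bigr)\,,
\]
so $W$ has a strict global minimum at $\bar r$ and is convex on $(0,\bar r]$. If
a minimizer $u$ exceeded $\bar r$ somewhere, $\min(u,\bar r)$ would have smaller
energy by Lemma~\ref{lem:contraction}. All minimizers thus lie in the convex set
$\{0\le u\le\bar r\}$, on which $F$ is strictly convex where finite. This
completes the proof of~(a).

\subsection{Positivity}

We return to general $s$ and $G$, and let $u$ be any minimizer. Since
$T(u)<+\infty$, $u>0$ almost everywhere. By \eqref{eq:G} there is $r_0>0$ such
that
\begin{equation}\label{eq:N}
  \half r^{-2}\le N(r)\le2r^{-2}\qquad\hbox{for }0<r\le r_0\,.
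\end{equation}
In particular $N$ is bounded below on bounded subsets of $(0,\infty)$.

\begin{proposition}\label{prop:positive}
  We have $\int_0^{e_0}x^s\abs{N(u)}\dd x<+\infty$, and $u>0$ on $(0,e_0]$.
\end{proposition}

\begin{proof}
  Let $\varphi\in X_s$. For $0<t\le1$ the quotients $(W(u)-W(u+t\varphi))/t$
  are bounded below by $-C\varphi$, and they tend to $N(u)\varphi$ almost
  everywhere as $t\to0$. From $F(u+t\varphi)\ge F(u)$ and Fatou's lemma we infer
  that $N(u)\varphi$ is integrable and
  \begin{equation}\label{eq:vi}
    \int_0^{e_0}N(u)\varphi\,\dd x\le\lambda\langle u,\varphi\rangle\,.
  \end{equation}
  Let $\varphi_0=I^sf_0$ with $f_0(t)=(e_0-t)^s/\Gamma(s+1)$. Then
  $\varphi_0\asymp x^s$ on $(0,e_0]$, so the choice $\varphi=\varphi_0$ proves
  the first claim. Moreover, by Fubini's theorem,
  $\langle\varphi_0,\varphi\rangle=\int_0^{e_0}\varphi$ for all $\varphi\in\Hs$.

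  If $s\ge1$, then $u\in H^1((0,e_0))$ is H\"older continuous of exponent
  $\half$. Near a zero $x_0\in(0,e_0]$ we would have
  $N(u)\ge C^{-1}\abs{x-x_0}^{-1}$, contradicting the first claim.

  If $s<1$, let $z=\delta\varphi_0-u$ with $\delta>0$. By
  Lemma~\ref{lem:contraction}, $z_+=\half(z+\abs z)$ belongs to $X_s$ and
  $2\langle z,z_+\rangle=\norm z^2+\langle z,\abs z\rangle\ge0$. So
  \eqref{eq:vi} gives
  \[
    \int_0^{e_0}N(u)z_+\dd x\le\lambda\langle u,z_+\rangle
    \le\lambda\delta\int_0^{e_0}z_+\dd x\,.
  \]
  For small $\delta$, \eqref{eq:N} shows that $N(u)>\lambda\delta$ almost
  everywhere on $\{z>0\}$. Hence $z_+=0$, that is, $u\ge\delta\varphi_0$.
\end{proof}

\subsection{The Euler--Lagrange equation}

Let $n=N(u)$ on $(0,e_0)$ and $n=0$ on $[e_0,\infty)$.

\begin{proposition}\label{prop:EL}
  On $(0,e_0]$ we have $\lambda u=Kn$ and $u\asymp x^\alpha$, and $u$ has the
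  regularity stated in Theorem~\ref{thm:main}\textup{(b)}.
\end{proposition}

\begin{proof}
  \emph{The equation.} If $\eta\in C_c^\infty((0,e_0))$, then $I^s\eta$ vanishes
  near the origin. By Proposition~\ref{prop:positive} it is an admissible
  variation with either sign, and $\lambda\int\eta\,D^su=\int n\,I^s\eta$. By
  Fubini's theorem,
  \begin{equation}\label{eq:EL}
    \lambda D^su(t)=\frac1{\Gamma(s)}\int_t^{e_0}(y-t)^{s-1}N(u(y))\,\dd y
    \qquad\hbox{for a.e.\ }t\in(0,e_0)\,.
  \end{equation}
  Applying $I^s$ we get $\lambda u=Kn$. The exchange of integrals is justified
  by Proposition~\ref{prop:positive}, since $K(x,y)\le C(x)y^s$.

  \emph{The lower bound.} Choose $\delta\in(0,e_0)$ with $u\le r_0$ on
  $(0,\delta]$, and put $V(x)=\int_0^\delta K(x,y)n(y)\dd y$. The integrand is
  positive by \eqref{eq:N}. For $0<x\le\delta/2$, Lemma~\ref{lem:kernel}(a)
  gives
  \[
    \abs{\lambda u(x)-V(x)}\le Cx^s\,,\qquad V(x)\ge C^{-1}x^s\,,\qquad
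    V(y)\le CV(x)\ \hbox{ for }\tfrac x2\le y\le x\,.
  \]
  The last inequality holds because $K(y,t)\le CK(x,t)$ for all $t>0$. Together
  the three give $u(y)\le CV(x)$ for $y\in[x/2,x]$, and so
  \[
    V(x)\ge\frac12\int_{x/2}^x\frac{K(x,y)}{u(y)^2}\dd y
    \ge\frac{x^{2s}}{C\,V(x)^2}\,.
  \]
  Thus $V\ge C^{-1}x^\alpha$. As $\alpha<s$, we conclude that
  $u\ge C^{-1}x^\alpha$ near the origin, and hence on $(0,e_0]$.

  \emph{The upper bound and regularity.} We now know that
  $\abs n\le Cx^{-2\alpha}=Cx^{\alpha-2s}$. Lemma~\ref{lem:kernel}(b) with
  $\gamma=\alpha$ gives $u\le Cx^\alpha$ and $u\in C^1((0,e_0])$. If $G$ is
  smooth, its last assertion gives $u\in C^\infty((0,e_0))$ by induction.
\end{proof}

\subsection{Identification of the cusp}

Extend $u$ to $(0,\infty)$ by $u=Kn/\lambda$, and put
\[
  z=u-\bar v\,,\qquad q=n-\bar v^{-2}\,,\qquad g=x^{2s}q/\lambda\,.
\]
By \eqref{eq:vbar}, Proposition~\ref{prop:EL} and Lemma~\ref{lem:kernel}(b),
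\[
  \lambda z=Kq\,,\qquad z=k*g\,,\qquad z,g\in L^\infty_\alpha\,.
\]
At this stage $z$ might be as large as $\bar v$, so we cannot linearize. What
makes $z$ small is the monotonicity of $r\mapsto r^{-2}$ combined with
Lemma~\ref{lem:symbol}(a).

\begin{proposition}\label{prop:gain}
  We have $z\in L^\infty_{\gamma_+}$.
\end{proposition}

\begin{proof}
  Let $\chi$ be the indicator function of $(0,e_0)$. On this interval
  \[
    \frac{x^{2s}}\lambda\bigl(u^{-2}-\bar v^{-2}\bigr)=-bz\,,\qquad
    b:=\frac{x^{2s}(u+\bar v)}{\lambda u^2\bar v^2}\asymp1\,.
  \]
  So $g=-f+g_1$, where $f=\chi bz$, while $g_1=-x^{2s}G'(u)/\lambda$ on
  $(0,e_0)$ and $g_1=g$ beyond $e_0$. The function $g_1$ is
  $O(x^{(2+p)\alpha})$ on $(0,e_0)$ and $O(x^\alpha)$ beyond. Since
  $\alpha<\gamma_+<2\alpha$, it belongs to $L^2_{\gamma_+}$.

  Let $Y_\pm$ be the real Hilbert space of functions in $L^2_{\gamma_\pm}$ that
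  vanish outside $(0,e_0)$. Then $Y_+\subset Y_-$, and $f\in Y_-$ because
  $\gamma_-<\alpha$. The linear operator
  \[
    S\varphi=\chi\,(\varphi/b+k*\varphi)
  \]
  is bounded on both spaces. It is also coercive on both, since $b\asymp1$ and,
  by Plancherel's theorem and Lemma~\ref{lem:symbol}(a),
  \[
    (k*\varphi,\varphi)_{L^2_{\gamma_\pm}}=\frac1{2\pi}\int_\R
    \Re\frac1{m(\gamma_\pm+i\tau)}\,\abs{\hat\varphi(\gamma_\pm+i\tau)}^2\dd\tau
    \ge0\,.
  \]
  By the Lax--Milgram theorem, $S$ is a bijection of $Y_+$ and a bijection of
  $Y_-$. Now $Sf=\chi\,(z+k*f)=\chi\,(k*g_1)\in Y_+$. So there is
  $\tilde f\in Y_+$ with $S\tilde f=Sf$, and injectivity on $Y_-$ gives
  $f=\tilde f\in Y_+$. Therefore $g\in L^2_{\gamma_+}$, and
  $z=k*g\in L^\infty_{\gamma_+}$ because $k\in L^2_{\gamma_+}$.
\end{proof}

\begin{proposition}\label{prop:second}
  With $A=u(e_0)$ and some $\eps=\eps(s,p)>0$,
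  \[
    z=-\kappa_sW(A)\,\bar v^2+O(x^{2\alpha+\eps})\qquad\hbox{as }x\to0\,.
  \]
\end{proposition}

\begin{proof}
  \emph{The exponent.} Let $\rho=g+Mz\in L^\infty_\alpha$. By
  Proposition~\ref{prop:resolvent},
  \[
    R*\rho=(R+M\,R*k)*g=k*g=z\,.
  \]
  By \eqref{eq:vbar}, $\rho=\lambda^{-1}x^{2s}(q+2\bar v^{-3}z)$. Taylor's
  formula for $r^{-2}$ and $u\asymp\bar v$ then give
  \[
    \abs\rho\le C\bigl(x^{-\alpha}z^2+x^{(2+p)\alpha}\bigr)
    \qquad\hbox{on }(0,e_0)\,.
  \]
  Suppose that $z\in L^\infty_{\alpha+\sigma}$ with $\sigma>0$, and let
  $\sigma'=\min(2\sigma,\frac34\alpha)$. The last bound, together with
  $\abs\rho\le Cx^\alpha$ beyond $e_0$, shows that
  $\rho\in L^\infty_{\alpha+\sigma'}$. Since $R\in L^1_{\alpha+\sigma'}$, also
  $z\in L^\infty_{\alpha+\sigma'}$. Starting from Proposition~\ref{prop:gain},
  we reach $\sigma=\frac34\alpha$ in finitely many steps. Then
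  $\rho=O(x^{\gamma_1})$ on $(0,e_0)$, where
  $\gamma_1=\alpha\min(\frac52,2+p)>2\alpha$, and so $\rho\in L^1_\gamma$ for
  $\alpha<\gamma<\gamma_1$. Fix $\eps>0$ with
  $2\alpha+\eps<\min(\gamma_1,s+\half)$. Proposition~\ref{prop:resolvent} yields
  \begin{equation}\label{eq:z}
    z=R*\rho=\frac{\alpha\kappa_s}{m(\alpha)}\,\hat\rho(2\alpha)\,x^{2\alpha}
    +O(x^{2\alpha+\eps})\,.
  \end{equation}

  \emph{A conservation law.} By \eqref{eq:z} and \eqref{eq:G},
  $\abs q\le C\min(x^{-\alpha},x^{-2\alpha})$. As $\alpha<s<2\alpha$, the
  function $x^{s-1}q$ is integrable on $(0,\infty)$. By
  Lemma~\ref{lem:kernel}(a), $x^{-s}K(x,y)\le Cy^{s-1}$ for all $x,y>0$, so
  \eqref{eq:z} and dominated convergence give
  \[
    0=\lim_{x\to0}\frac{\lambda z(x)}{x^s}=a(0)\int_0^\infty y^{s-1}q(y)\dd y\,.
  \]
  Next, $\abs q\le Cx^{\gamma_+-2s}$, so that
  $\int\abs{\partial_xK(x,y)q(y)}\dd y\le Cx^{\gamma_+-1}$ by
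  Lemma~\ref{lem:kernel}(b). Since $x^{\gamma_+-1}q$ is integrable, the double
  integral below converges absolutely. The symmetry of $K$ and
  Lemma~\ref{lem:kernel}(d) give
  \begin{equation}\label{eq:conservation}
  \begin{split}
    \lambda\int_0^\infty qz'\dd x&=\iint\partial_xK(x,y)\,q(x)q(y)\dd x\dd y\\
    &=\frac1{2\Gamma(s)^2}\Bigl(\int_0^\infty y^{s-1}q\,\dd y\Bigr)^2=0\,.
  \end{split}
  \end{equation}

  \emph{The coefficient.} Consider the locally Lipschitz function
  \[
    J(x)=\frac1{\bar v(x)}-\frac{z(x)}{\bar v(x)^2}
    -W\bigl(u(\min(x,e_0))\bigr)\,,\qquad x>0\,.
  \]
  It tends to $-W(A)$ at infinity, because $\abs z\le Cx^\alpha$. On $(0,e_0)$
  it equals $-z^2/(u\bar v^2)-G(u)$, which tends to $0$ at the origin. For
  $x\ne e_0$,
  \[
    J'=qu'+\frac{2z\bar v'}{\bar v^3}
    =\Bigl(q+\frac{2z}{\bar v^3}\Bigr)\bar v'+qz'
    =\lambda\alpha c_s\,\rho\,x^{-2\alpha-1}+qz'\,.
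  \]
  Integrating over $(0,\infty)$ and using \eqref{eq:conservation}, we find
  $\lambda\alpha c_s\,\hat\rho(2\alpha)=-W(A)$. Since
  $\lambda m(\alpha)=c_s^{-3}$, the coefficient of $x^{2\alpha}$ in \eqref{eq:z}
  is $-\kappa_sW(A)c_s^2$.
\end{proof}

\subsection{The deformed cycloid, and end of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Part (a) was proved above, and (b) is contained in
  Propositions~\ref{prop:positive}, \ref{prop:EL} and~\ref{prop:second}.

  In the setting of (c), equation \eqref{eq:EL} reads
  $\lambda u'(x)=\int_x^{e_0}N(u)$. So $u\in C^\infty((0,e_0])$,
  $\lambda u''=-N(u)$ and $u'(e_0)=0$. By Section~\ref{sub:uniqueness},
  $\mu u^{p+1}\le1$; hence $N(u)\ge0$ and $u$ is nondecreasing. If
  $\mu A^{p+1}=1$, the constant $A$ would solve the same Cauchy problem at
  $e_0$, forcing $u\equiv A$, whereas $u(0)=0$. So $\mu A^{p+1}<1$ and $N(u)>0$,
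  which gives $u''<0<u'$ on $(0,e_0)$.

  We may therefore write $u=A\sin^2\theta$, with $\theta$ increasing from $0$ to
  $\pi/2$. The first integral of the equation becomes
  \[
    \frac\lambda2u'^2=W(u)-W(A)
    =\frac{\cot^2\theta}A\bigl(1-\mu A^{p+1}\omega(\theta)\bigr)\,.
  \]
  Integrating $\dd e/\dd\theta=2A\sin\theta\cos\theta/u'$ we obtain
  \eqref{eq:curve}. With $t=\sin^2\theta\in(0,1)$,
  \[
    0<\omega(\theta)=\frac t{1-t}\int_t^1r^{p-1}\dd r
    \le\frac t{1-t}\int_t^1r^{-2}\dd r=1\,.
  \]
  Hence the value $e(\pi/2)$ given by \eqref{eq:curve} is a finite and strictly
  increasing function of $A$ as long as $\mu A^{p+1}<1$, and the condition
  $e(\pi/2)=e_0$ determines $A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cusp}]
  For $s=1$ we have $m(\gamma)=\gamma(1-\gamma)$, so $m(\frac23)=\frac29$ and
  $m'(\frac43)=-\frac53$. Thus $c_1^3=9/(2\lambda)$, and
  Lemma~\ref{lem:symbol}(b) gives $\kappa_1=\frac15$.
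\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:values}]
  The function $t\mapsto F(tu)=t^2P+T/t+t^pQ$ is minimal at $t=1$, which is the
  first identity. By Lemma~\ref{lem:kernel}(b) and $\alpha<1$, the integral
  $\iint x\,\partial_xK(x,y)\,n(x)n(y)\dd x\dd y$ converges absolutely. We
  symmetrize it and use Euler's relation $(x\partial_x+y\partial_y)K=(2s-1)K$
  to get
  \[
    \int_0^{e_0}xnu'\dd x=\frac{2s-1}2\int_0^{e_0}nu\,\dd x
    =\frac{2s-1}2\,(T-pQ)=(2s-1)P\,.
  \]
  Since $nu'=-(W(u))'$ and $xW(u(x))\to0$ at the origin, an integration by parts
  shows that the left-hand side equals $T+Q-e_0W(A)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:landing}]
  Since $u^*\asymp e^\alpha$, we have
  $T-t=\int_0^{e(t)}\dd x/u^*\asymp e(t)^{1-\alpha}$. Moreover
  $\abs{\dot w}=u^*(e)/\abs{\nabla E}\le Ce^{\alpha-\beta}$, and this bound is
  two-sided when $\abs{\nabla E}\asymp E^\beta$. It remains to note that
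  $(\alpha-\beta)/(1-\alpha)=(2s-3\beta)/(3-2s)$.
\end{proof}

\section{The H\"older regime and degenerate minima}\label{sec:holder}

At a nondegenerate minimum $\abs{\nabla E}\asymp E^{1/2}$, and a schedule
$u\asymp e^\alpha$ arrives softly and in finite time exactly when
$\half<\alpha<1$. This is the H\"older window of \cite[Section~4]{bgmz}, in
which the first-order penalty selects the point $2/3$. By
Theorem~\ref{thm:main}, the point selected depends on the order of the penalty
and on nothing else. As $s$ runs over $(\frac34,\frac32)$, the exponent $2s/3$
takes each value in the window exactly once.

For degenerate minima the freedom in $s$ is needed. The quartic risk has
$\beta=\frac34$, so the optimal schedule lands softly if and only if
$s>\frac98$; with $s=1$ the speed blows up for every amplitude cost satisfying
\eqref{eq:G}. More generally, \L ojasiewicz's inequality
\cite{lojasiewicz1963} states that a real analytic $E\ge0$ satisfies
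$\abs{\nabla E}\ge C^{-1}E^\beta$ near each of its zeros, for some $\beta<1$. By
compactness one exponent serves for all the zeros in a given closed ball. Hence,
for every analytic risk and every ball, all orders close enough to $\frac32$
give a soft landing in finite time along the trajectories that reach zero risk
without leaving the ball.

\begin{remark}[the clock and elliptic functions]
  In the setting of Theorem~\ref{thm:main}(c), the time left before arrival is
  \[
    T-t=\sqrt{2\lambda A}\int_0^\theta
    \frac{\dd\sigma}{\sqrt{1-\mu A^{p+1}\omega(\sigma)}}\,.
  \]
  For $p=1$ we have $\omega(\sigma)=\sin^2\sigma$, and the solution has a closed
  form. With the modulus $\nu=A\sqrt\mu$, $\mu>0$, and the complete elliptic
  integrals $\mathbf K$ and $\mathbf E$,
  \begin{gather*}
    e_0=\sqrt{2\lambda}\,A^{3/2}\,\frac{\mathbf K(\nu)-\mathbf E(\nu)}{\nu^2}\,,
    \qquad T=\sqrt{2\lambda A}\;\mathbf K(\nu)\,,\\
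    \dot e(t)=-A\operatorname{sn}^2\Bigl(\frac{T-t}{\sqrt{2\lambda A}},\nu\Bigr)\,.
  \end{gather*}
  For every $p>0$ the bound $\mu A^{p+1}<1$ gives $T>\mu^{1/(p+1)}e_0$. So the
  amplitude term matters when the initial risk is large, since without it $T$
  grows only like $e_0^{1/3}$.
\end{remark}

\begin{remark}[the free endpoint]
  For $x>y$ the derivative $\partial_xK(x,y)$ has the sign of $s-1$. When $G=0$
  we have $n>0$ on $(0,e_0)$, so $u^{*\prime}(e_0)$ has the sign of $s-1$ as
  well. The condition $u^{*\prime}(e_0)=0$ is thus special to $s=1$, and for
  $s<1$ the minimizer is not monotone.
\end{remark}

\begin{remark}[what is not proved]
  For $s>1$ and $G(r)=\mu r^p/p$ with $0<p<1$ we do not know whether the
  minimizer is unique; the expansion \eqref{eq:expansion} and its consequences
  hold for each minimizer. For $s\ne1$ we have no formula for the whole
  minimizer, or for the number $A$. Like \cite{bgmz}, we work in continuous time
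  and make no statement about discretizations of \eqref{eq:dynamics}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ags2018}
Adimurthi, J.~Giacomoni, and S.~Santra, \emph{Positive solutions to a fractional
equation with singular nonlinearity}, J. Differential Equations \textbf{265}
(2018), 1191--1226; arXiv:1706.01965.

\bibitem{anedda2005}
C.~Anedda, F.~Cuccu, and G.~Porru, \emph{Boundary estimates for solutions to
singular elliptic equations}, Le Matematiche \textbf{60} (2005), 339--352.

\bibitem{berhanu1999}
S.~Berhanu, F.~Gladiali, and G.~Porru, \emph{Qualitative properties of solutions
to elliptic singular problems}, J. Inequal. Appl. \textbf{3} (1999), 313--330.

\bibitem{bgmz}
A.~Betti, M.~Gori, S.~Melacci, and J.~Zhao, \emph{Least-time gradient flow},
arXiv:2610.01426 (2026).

\bibitem{bhat2000}
S.~P. Bhat and D.~S. Bernstein, \emph{Finite-time stability of continuous
autonomous systems}, SIAM J. Control Optim. \textbf{38} (2000), 751--766.

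\bibitem{crt1977}
M.~G. Crandall, P.~H. Rabinowitz, and L.~Tartar, \emph{On a Dirichlet problem
with a singular nonlinearity}, Comm. Partial Differential Equations \textbf{2}
(1977), 193--222.

\bibitem{eilertsen2000}
S.~Eilertsen, \emph{On weighted positivity and the Wiener regularity of a
boundary point for the fractional Laplacian}, Ark. Mat. \textbf{38} (2000),
53--75.

\bibitem{guo2026}
Y.~Guo and C.~Zhang, \emph{Classification of solutions to a weighted singular
fractional problem in the half space}, arXiv:2604.20297 (2026).

\bibitem{kondratiev1967}
V.~A. Kondrat'ev, \emph{Boundary value problems for elliptic equations in
domains with conical or angular points}, Trudy Moskov. Mat. Obshch. \textbf{16}
(1967), 209--292.

\bibitem{lojasiewicz1963}
S.~\L ojasiewicz, \emph{Une propri\'et\'e topologique des sous-ensembles
analytiques r\'eels}, Les \'Equations aux D\'eriv\'ees Partielles, \'Editions du
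CNRS, Paris, 1963, pp.~87--89.

\bibitem{musina2019}
R.~Musina and A.~I. Nazarov, \emph{A note on truncations in fractional Sobolev
spaces}, Bull. Math. Sci. \textbf{9} (2019), 1950001.

\bibitem{rosoton2014}
X.~Ros-Oton and J.~Serra, \emph{The Pohozaev identity for the fractional
Laplacian}, Arch. Ration. Mech. Anal. \textbf{213} (2014), 587--628.

\bibitem{samko1993}
S.~G. Samko, A.~A. Kilbas, and O.~I. Marichev, \emph{Fractional integrals and
derivatives: theory and applications}, Gordon and Breach, 1993.

\bibitem{zak1988}
M.~Zak, \emph{Terminal attractors for addressable memory in neural networks},
Phys. Lett. A \textbf{133} (1988), 18--22.

\end{thebibliography}

\end{document}
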